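\documentclass{article}
\usepackage{amsmath,amssymb,tikz}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\cp}{\triangleright}

\begin{document}

\title{Who May Chase Whom:\\A Dichotomy for Positional Equilibria in Multi-Player Pursuit Games with Movement Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We classify turn-based $N$-player pursuit games on graphs by their \emph{pursuit relation}, the oriented graph $D$ which records who may capture whom. The first capture ends the game, with discounted payoffs $\pm1$ to the players involved, and moves may be restricted by a state-dependent \emph{movement rule}. A \emph{positional equilibrium} is a profile of deterministic positional strategies which is a Nash equilibrium from every initial state. We prove that one exists for every graph and movement rule if and only if $D$ has no \emph{zigzag}: an odd cycle whose arcs alternate in direction at all vertices but one. For fixed $D$ without a zigzag, an equilibrium can be found in time linear in the size of the state graph. For every other fixed $D$, deciding existence is NP-complete. Existence can also fail when movement is unrestricted, already for three players on an outerplanar graph with $14$ vertices. This refutes an existence claim of Kehagias for general pursuit relations. Under unrestricted movement, with all turn orders admitted, we show that the zigzag criterion remains exact for at most four players, for transitive relations, and for orientations of chordal graphs.
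\end{abstract}

\section{Introduction\label{sec1}}

We determine which patterns of pursuit among $N$ players guarantee an equilibrium in deterministic positional strategies, whatever the graph and the rules of movement.

The classic \emph{Cops and Robbers} (CR) game \cite{NW,Qu} has a positional solution: a single table, with one move for each state, is optimal from every start. Bonato and MacGillivray \cite{BM} showed that the same analysis applies to all finite two-player pursuit games of perfect information, even when the allowed moves depend on the whole position. Kehagias \cite{K1} introduced \emph{Generalized Cops and Robbers} (GCR), in which $P_1$ chases $P_2$, who chases $P_3$, and so on. In \cite[Section 7]{K1} he proposed a much larger family, where each player has an arbitrary set of targets. We write $i\to j$ when $P_j$ is a target of $P_i$, and call the resulting digraph $D$ the \emph{pursuit relation}.

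The basic claim of \cite{K1} about this family (Theorem 3.1 and Section 7) is that each game has a deterministic positional profile which is a Nash equilibrium (NE) from every initial state. We call such a profile a \emph{positional equilibrium}. The argument in \cite{K1} starts from Fink's randomized equilibrium \cite{Fi} and replaces each lottery by one of the mover's best actions. That step can change the payoffs of the other players, and hence their best responses.

We will see that the claim holds for some relations and fails for others. The obstruction is a \emph{zigzag}, i.e., a cycle in $D$ of the form
\[
M\leftarrow H_1\to R_1\leftarrow H_2\to R_2\leftarrow\cdots\leftarrow H_k\to R_k\leftarrow M\qquad(k\ge1).
\]
For $k=1$ this is a \emph{transitive triangle}. Our main result, Theorem \ref{thm:main}, concerns games with state-dependent movement rules, as in \cite{BM}. For every fixed $D$ and turn order it gives the following alternative.
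\begin{enumerate}
\item If $D$ has no zigzag, a positional equilibrium always exists and can be computed in time linear in the size of the state graph.
\item If $D$ has a zigzag, a positional equilibrium need not exist, and deciding whether one does is NP-complete.
\end{enumerate}

The games of \cite{K1} have \emph{free movement}: a player may stay in place or go to any adjacent vertex. The first alternative applies to them, so the existence claims for GCR itself and for its cyclic variant are correct. But adding the single arc $1\to3$ to three-player GCR produces a game with no positional equilibrium on a certain $14$-vertex graph (Theorem \ref{thm:14}). We deduce that, under free movement and with all turn orders admitted, the zigzag criterion is exact when $N\le4$, when $D$ is transitive, and when $D$ is an orientation of a chordal graph, e.g., a tournament (Theorem \ref{thm:free}). We do not prove that it is exact under free movement for every $D$.

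It is known that turn-based discounted games with arbitrary rewards can lack deterministic stationary equilibria \cite{ZGL}. Related examples exist for undiscounted games with arbitrary terminal payoffs \cite{BGMOV,Gu}, and for qualitative games which mix reachability and safety objectives \cite{AMS}. These examples do not have the payoff structure of a pursuit game. On the positive side, \cite{BLPR} gives conditions on the preferences which ensure positional weak subgame perfect equilibria. There the outcome must be prefix-independent, which capture time is not. Equilibria of games with several selfish cops and one robber are studied in \cite{KK1,KK2}. We know of no earlier classification by the pursuit relation.

Section \ref{sec2} contains the definitions. Section \ref{sec3} proves existence in the absence of zigzags, and Section \ref{sec4} proves the converse and NP-completeness. Section \ref{sec5} treats the transitive triangle, first under free movement and then from a single initial state. Section \ref{sec6} deals with free movement for $N$ players, and Section \ref{sec7} lists the remaining questions.

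\section{Preliminaries\label{sec2}}

We use the following notation.
\begin{enumerate}
\item $G=(V,E)$ is a finite simple undirected graph, not necessarily connected. The closed neighborhood of $x$ is $N[x]$, and $d$ is the graph distance.
\item The players are $P_1,\dots,P_N$, often identified with their numbers. They move one at a time, in this cyclic order.
\item A \emph{pursuit relation} $D$ is a digraph on $\{1,\dots,N\}$ with no loops and no pair of opposite arcs. If $i\to j$, then $P_i$ is a \emph{pursuer} of $P_j$ and $P_j$ is a \emph{target} of $P_i$.
\end{enumerate}

A \emph{state} $s=(x^1,\dots,x^N,p)$ lists the vertices of the players and the number $p$ of the \emph{mover}. It is a \emph{capture state} if $x^i=x^j$ for some arc $i\to j$; the game then ends. We say that $P_i$ \emph{captures} $P_j$, and write $i\cp j$, if $i\to j$, $x^i=x^j$ and no pursuer of $P_i$ is at this vertex. We put $q^n(s)=1$ if $P_n$ captures somebody, $q^n(s)=-1$ if he is captured, and $q^n(s)=0$ otherwise.\footnote{This is the convention of \cite[Section 5]{K1}. For plays starting at a noncapture state, the convention of \cite[Section 6]{K1} differs from it only when a player steps onto his own pursuer. Under free movement such a step is strictly worse than staying, so the two conventions give the same positional equilibria.}

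A \emph{movement rule} $A$ assigns to each noncapture state $s$ a nonempty set $A(s)\subseteq N[x^p]$. The mover goes to a vertex of $A(s)$ and the turn passes to the next player. The states so obtained are the \emph{successors} of $s$, and they define the \emph{state graph}. We denote the game by $\Gamma_D(G,A)$. \emph{Free movement} is the rule $A(s)=N[x^p]$, and for it we write $\Gamma_D(G)$.

A \emph{strategy} assigns an allowed move to each finite history at which the player is the mover. Fix a discount factor $\gamma\in(0,1)$. If the profile $\sigma$ leads from $s_0$ to the capture state $s_T$ in $T$ turns, then $P_n$ receives
\begin{equation}
Q^n(s_0,\sigma)=\gamma^Tq^n(s_T).\label{eq:payoff}
\end{equation}
If no capture occurs, everybody receives $0$. A profile is \emph{positional} if each move depends only on the current state. We then write $\sigma(s)$ for the chosen successor of $s$ and put $u^n(s)=Q^n(s,\sigma)$.

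\begin{definition}
A \emph{positional equilibrium} is a positional profile $\sigma$ such that $Q^n(s,\sigma)\ge Q^n(s,\tau^n,\sigma^{-n})$ for every state $s$, every $n$ and every strategy $\tau^n$ of $P_n$.
\end{definition}

This is the property asserted in \cite[Theorem 3.1]{K1}. We test it by the standard one-step criterion, which holds in every \emph{arena}. By an arena we mean a finite set of states, each of which either is terminal, with payoffs $q^n\in\{-1,0,1\}$, or has a mover and a nonempty set of successors. Total payoffs are again given by (\ref{eq:payoff}).

\begin{lemma}\label{lem:step}
A positional profile $\sigma$ in an arena is a positional equilibrium iff, for every nonterminal state $s$ with mover $P_n$,
\begin{equation}
u^n(\sigma(s))\ge u^n(s')\quad\text{for every successor }s'\text{ of }s.\label{eq:step}
\end{equation}
\end{lemma}

\begin{proof}
If (\ref{eq:step}) fails, $P_n$ gains from $s$ by moving to $s'$ and following $\sigma$ afterwards. Conversely, assume (\ref{eq:step}) and let $s_0s_1\dots$ be a play in which only $P_n$ deviates. At each nonterminal $s_t$ we have $u^n(s_t)=\gamma u^n(\sigma(s_t))\ge\gamma u^n(s_{t+1})$. Hence $u^n(s_0)\ge\gamma^tu^n(s_t)$. The right side is the payoff of the deviation if $s_t$ is terminal, and tends to $0$ if the play is infinite.
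\end{proof}

Condition (\ref{eq:step}) involves only signs and comparisons of capture times. Therefore nothing below depends on $\gamma$.

\begin{definition}
A \emph{zigzag} of $D$ consists of distinct players $M,H_1,\dots,H_k,R_1,\dots,R_k$, with $k\ge1$, such that
\[
M\leftarrow H_1\to R_1\leftarrow H_2\to\cdots\leftarrow H_k\to R_k\leftarrow M.
\]
\end{definition}

To recognize zigzags, split each player $n$ into two vertices $n^+$ and $n^-$, and join $i^+$ to $j^-$ whenever $i\to j$. We call the components of this bipartite graph \emph{classes}; they correspond to the alternating-walk classes of \cite{CPW}. Let $w(n)$ be the class of $n^+$ and $\ell(n)$ the class of $n^-$.

\begin{lemma}\label{lem:zig}
$D$ has no zigzag iff $w(n)\ne\ell(n)$ for every $n$.
\end{lemma}

\begin{proof}
A zigzag gives the path $M^-,H_1^+,R_1^-,\dots,H_k^+,R_k^-,M^+$. Conversely, among all paths joining the two copies of some player, take a shortest one. It has this form, with $k\ge1$ because $D$ has no loops. If a second player occurred twice on it, his two copies would be joined by a shorter path. So the players are distinct.
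\end{proof}

\begin{lemma}\label{lem:class}
Let $s$ be a capture state which is a successor of a noncapture state. There is a class $\kappa(s)$ such that $q^n(s)=1$ implies $w(n)=\kappa(s)$, and $q^n(s)=-1$ implies $\ell(n)=\kappa(s)$.
\end{lemma}

\begin{proof}
Let $P_p$ be the player who has just moved. Every arc $i\to j$ with $x^i=x^j$ involves $p$. If a pursuer of $P_p$ is at $x^p$, then $P_p$ captures nobody, every capture has the form $i\cp p$, and we take $\kappa(s)=\ell(p)$. Otherwise every capture has the form $p\cp j$, and we take $\kappa(s)=w(p)$.
\end{proof}

\section{Equilibria for Relations without Zigzags\label{sec3}}

We first treat arenas in which no player can both win and lose. The next statement is \cite[Theorem 2.1]{K2}, where it is derived by the step discussed in Section \ref{sec1}. We give a direct proof, which extends the backward labelling used for two players in \cite{BM}.

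\begin{lemma}\label{lem:one}
Suppose that in an arena each $q^n$ is either nonnegative on all terminal states or nonpositive on all terminal states. Then there is a positional equilibrium.
\end{lemma}

\begin{proof}
Call $P_n$ a \emph{chaser} if $q^n\ge0$ throughout, and a \emph{runner} otherwise. A terminal state is \emph{good} for a chaser if it pays him $1$, and \emph{good} for a runner if it pays him $0$.

We assign ranks and moves so that a state of rank $t$ leads to a terminal state in exactly $t$ turns. A ranked state is called good for $P_n$ if that terminal state is. Terminal states have rank $0$. At stage $t=1,2,\dots$ we examine each unranked state $s$, with mover $P_n$.
\begin{enumerate}
\item[(i)] If $s$ has a successor of rank $t-1$ which is good for $P_n$, give $s$ rank $t$ and let $\sigma(s)$ be that successor.
\item[(ii)] Otherwise, if all successors have rank at most $t-1$, give $s$ rank $t$ and let $\sigma(s)$ be a successor of rank $t-1$. There is one, since $s$ was not ranked earlier.
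\end{enumerate}
A state which is never ranked has a successor which is never ranked; let $\sigma$ choose one. From such states the play is infinite and all payoffs are $0$.

We verify (\ref{eq:step}). If $s$ has a successor which is good for its mover, then $s$ is ranked by (i), and $\sigma(s)$ is a good successor of least rank. This gives a chaser his earliest available win and a runner his largest possible payoff.

If $s$ has no good successor, then a chaser gets $0$ from every move. A runner gets $0$ if some successor is never ranked, since then $s$ is never ranked. Otherwise every successor leads to a loss for him, and (ii) selects the latest one.
\end{proof}

For the general case we divide the states into regions, one for each class, and apply Lemma \ref{lem:one} inside each region. The division ignores time. Its rules resemble those used for qualitative games in \cite{AMS}.

\begin{theorem}\label{thm:exist}
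If $D$ has no zigzag, then $\Gamma_D(G,A)$ has a positional equilibrium for every graph $G$ and every movement rule $A$. For fixed $D$, one can be computed in time linear in the size of the state graph.
\end{theorem}

\begin{proof}
Capture states which are not successors of any state play no role in (\ref{eq:step}), and we discard them. Label every other capture state $s$ by the class $\kappa(s)$ of Lemma \ref{lem:class}. Then, as long as possible, apply one of the following rules to an unlabelled state $s$, with mover $P_n$.
\begin{enumerate}
\item[(a)] If some successor has label $w(n)$, give $s$ the label $w(n)$.
\item[(b)] If (a) does not apply and all successors are labelled, give $s$ the label of a successor, different from $\ell(n)$ if possible.
\end{enumerate}
Give all remaining states a new label $\infty$. Every noncapture state, with mover $P_n$ and label $\kappa$, now has three properties.
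\begin{enumerate}
\item Some successor has label $\kappa$.
\item If $\kappa\ne w(n)$, no successor has label $w(n)$.
\item If $\kappa=\ell(n)$, every successor has label $\ell(n)$.
\end{enumerate}
For a state labelled by (a), property 3 holds because $w(n)\ne\ell(n)$, by Lemma \ref{lem:zig}; the other two are clear. For a state labelled by (b), all three follow from the rule. For a state labelled $\infty$, they hold because neither rule applies to it at the end.

For each label $\kappa$, form the arena of the states labelled $\kappa$ and the moves between them. This is an arena by property 1. In it, $P_n$ can get a positive payoff only if $\kappa=w(n)$, and a negative payoff only if $\kappa=\ell(n)$. These cannot both hold, so Lemma \ref{lem:one} gives a positional equilibrium of this arena. Together these equilibria form a positional profile $\sigma$ of the whole game, and its plays never change label.

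Inequality (\ref{eq:step}) holds when $s'$ has the same label as $s$. Suppose it has a different label. By property 3, the label of $s$ is not $\ell(n)$. By property 2, the label of $s'$ is not $w(n)$. Hence
\[
u^n(\sigma(s))\ge0\ge u^n(s'),
\]
and $\sigma$ is a positional equilibrium.

Both the labelling and the ranking can be carried out by a backward search which keeps, for each state, the number of its unprocessed successors. Each move of the state graph is then examined a bounded number of times.
\end{proof}

\begin{corollary}
Every game $\Gamma_D(G,A)$ has a positional equilibrium in each of the following cases.
\begin{enumerate}
\item Every player has at most one target.
\item Every player has at most one pursuer.
\item The players have levels in $\mathbb{Z}$, or in $\mathbb{Z}_m$ with $m\ge2$, and each arc leads from one level to the next.
\end{enumerate}
\end{corollary}

\begin{proof}
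In a zigzag, $H_1$ has two targets and $R_k$ has two pursuers. In case 3, players with a common target have the same level. So $H_1,\dots,H_k,M$ would all have the same level, contrary to $H_1\to M$.
\end{proof}

Case 1 contains GCR and the Cyclic Cops and Robbers game of \cite{K1}. Case 3 with $m=2$ contains every orientation of a bipartite graph.

\section{Relations with Zigzags\label{sec4}}

We now show that any zigzag can be used to encode the kernels of an arbitrary digraph. We first introduce a compact way to describe movement rules.

\subsection{Schemes}

\begin{definition}
A \emph{scheme} for $D$ is a finite set of \emph{nodes}. Each node $x$ has an \emph{owner} $o(x)\in\{1,\dots,N\}$ and a finite nonempty set of \emph{options}. An option has a positive integer \emph{length} and is either a \emph{link} to another node or an \emph{exit}, marked with a capture $i\cp j$ where $i\to j$. A \emph{policy} selects one option at every node.
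\end{definition}

\begin{lemma}\label{lem:real}
For every scheme there is a game $\Gamma_D(G,A)$, with a state $s_x$ for each node $x$, which has the following properties.
\begin{enumerate}
\item The mover at $s_x$ is $o(x)$, and his moves correspond to the options at $x$. At every other noncapture state there is only one move.
\item Plays from $s_x$ correspond to maximal walks from $x$ in the scheme. An infinite walk gives no capture. A walk of total length $L$ which ends with the exit $i\cp j$ gives this capture, and no other, after $3NL+i+1-o(x)$ turns.
\end{enumerate}
For fixed $N$ and bounded lengths, $G$ and the table of $A$ can be constructed in polynomial time.
\end{lemma}

\begin{proof}
For an option $e$ of length $\lambda$ at $x$, put
\[
T_e=\begin{cases}3N\lambda+o(y)-o(x)&\text{if }e\text{ is a link to }y,\\ 3N\lambda+i+1-o(x)&\text{if }e\text{ is an exit }i\cp j.\end{cases}
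\]
Then $T_e>2N$. Let $G$ be the complete graph on all symbols $(n,x)$ and $(n,e,t)$, where $n$ is a player, $x$ a node, $e$ an option and $1\le t\le T_e$. In $s_x$, each $P_n$ is at $(n,x)$ and the mover is $o(x)$.

The option $e$ is carried out in $T_e$ turns, starting from $s_x$. At turn $t$ the mover $P_n$ goes to $(n,e,t)$, with two exceptions.
\begin{enumerate}
\item If $e$ is a link to $y$, then in each of the last $N$ turns the mover $P_n$ goes to $(n,y)$. By the choice of $T_e$, the resulting state is $s_y$.
\item If $e$ is an exit $i\cp j$, then the last turn belongs to $P_i$, and he goes to the vertex of $P_j$.
\end{enumerate}
In every intermediate state the players are at distinct vertices, and at least one of them is at a vertex $(n,e,\cdot)$. The largest third coordinate present, together with the mover, determines the number of turns made. So all intermediate states, over all options, are different from each other and from the states $s_x$.

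At $s_x$ we allow the first move of each option. At an intermediate state we allow the prescribed move, and at all other noncapture states only staying in place. The formula for the number of turns follows by summing the $T_e$. Finally, there are $N|V|^N$ states, a polynomial number.
\end{proof}

Thus positional profiles are the same as policies. Of two finite maximal walks from one node, the one of smaller length gives the earlier capture. Walks with the same length and the same captor give the same capture time. So we may compare lengths instead of times. By Lemma \ref{lem:step}, a policy is a positional equilibrium iff each owner selects a best option, given that the policy is followed afterwards. The \emph{result} of a policy at a node is the capture to which it leads, if any, together with the total length.

\subsection{Equilibria and Kernels}

A \emph{kernel} of a digraph $K$ is a vertex set $X$ such that
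\begin{equation}
v\in X\iff\text{no out-neighbor of }v\text{ belongs to }X.\label{eq:kernel}
\end{equation}
A directed $3$-cycle has no kernel. Deciding whether a digraph has a kernel is NP-complete (Chv\'atal \cite{Ch}; see also \cite{GJ}).

\begin{lemma}\label{lem:kernel}
Fix a relation $D$ which has a zigzag. From any digraph $K$ one can construct, in polynomial time, a game $\Gamma_D(G,A)$ which has a positional equilibrium iff $K$ has a kernel.
\end{lemma}

\begin{proof}
Take a zigzag, put $R_0=H_{k+1}=M$, and name its captures
\[
\alpha_j=(H_j\cp R_{j-1})\quad(1\le j\le k+1),\qquad\beta_j=(H_j\cp R_j)\quad(1\le j\le k).
\]
So $M$ loses in $\alpha_1$, wins in $\alpha_{k+1}$, and is not involved in $\beta_1$.

For each vertex $v$ of $K$ we create the nodes in the following table, where $1\le j<k$. All links have length $1$, and exits are written as (capture, length). We omit the superscript $v$ on nodes. The only links between different copies go from $h_1^v$ to $m^{v'}$, one for each out-neighbor $v'$ of $v$. The last two columns are explained below.
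\[
\begin{array}{c|c|c|c||c|c}
\text{node}&\text{owner}&\text{links to}&\text{exit}&\text{result, }v\text{ covered}&\text{result, }v\text{ uncovered}\\\hline
m&M&r_1&(\beta_1,1)&&\\
h_1&H_1&\text{the }m^{v'}&(\alpha_1,3)&(\beta_1,2)&(\alpha_1,3)\\
a_j&R_j&h_j&(\alpha_{j+1},8j+2)&(\alpha_{j+1},8j+2)&(\alpha_j,\cdot)\\
b_j&H_{j+1}&a_j&(\alpha_{j+1},8j+5)&(\alpha_{j+1},8j+3)&(\alpha_{j+1},8j+5)\\
c_j&R_j&b_j&(\beta_j,8j+5)&(\beta_j,8j+5)&(\alpha_{j+1},8j+6)\\
h_{j+1}&H_{j+1}&c_j&(\beta_{j+1},8j+8)&(\beta_{j+1},8j+8)&(\alpha_{j+1},8j+7)\\
r_k&R_k&h_k&(\alpha_{k+1},8k+2)&(\alpha_{k+1},\cdot)&(\alpha_k,\cdot)\\
r_j&R_j&h_j,\ r_{j+1}&\text{none}&(\alpha_{k+1},\cdot)&(\alpha_j,\cdot)
\end{array}
\]

Given a policy, let $X$ be the set of $v$ such that $m^v$ exits. Call $v$ \emph{covered} if it has an out-neighbor in $X$. We claim that, if all nodes other than the $m^v$ select best options, then their results are as in the table. We go through the rows, using that the players of the zigzag are distinct. Note that the listed results at $h_j$ have length at most $8j$.

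\begin{enumerate}
\item \emph{Node $h_1$.} A link to $m^{v'}$ with $v'\in X$ gives $H_1$ a win at length $2$. Any other link gives no capture before length $4$. The exit gives him a win at length $3$.

\item \emph{Node $a_j$.} If $v$ is covered, both options lead to the capture of $R_j$, and the exit does so later. If not, the link gives $\alpha_j$, which does not involve $R_j$, so he takes it.

\item \emph{Node $b_j$.} If $v$ is covered, both options are wins for $H_{j+1}$, and the link is faster. If not, the link gives $\alpha_j$, which does not involve him, so he exits.

\item \emph{Node $c_j$.} Both options lead to the capture of $R_j$. The link does so at length $8j+4$ if $v$ is covered and at length $8j+6$ if not. He exits in the first case and takes the link in the second.

\item \emph{Node $h_{j+1}$.} If $v$ is covered, the link gives $\beta_j$, which does not involve $H_{j+1}$, so he exits. If not, the link gives him a win at length $8j+7$, earlier than the exit.

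\item \emph{Node $r_k$.} If $v$ is covered, both options lead to the capture of $R_k$, and the exit does so later. If not, the link gives $\alpha_k$, which does not involve him.

\item \emph{Node $r_j$, for $j=k-1,\dots,1$.} If $v$ is covered, $R_j$ chooses between $\beta_j$ and $\alpha_{k+1}$. If not, he chooses between $\alpha_{j+1}$ and $\alpha_j$. In each case he is captured in the first and not involved in the second.
\end{enumerate}

This proves the claim. Now consider $m^v$. Its exit pays $M$ zero. Its link gives him a win if $v$ is covered and a loss if not. Hence $M$ selects a best option at every $m^v$ exactly when $X$ satisfies (\ref{eq:kernel}).

So every positional equilibrium yields a kernel. Conversely, given a kernel $X$, let $m^v$ exit iff $v\in X$, and make the other selections as in steps 1--7. Every selection is then a best option. Lemma \ref{lem:real} completes the proof.
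\end{proof}

We can now state the dichotomy. In the decision problem the input is $G$ together with the table of $A$.

\begin{theorem}\label{thm:main}
Fix $N$ and a pursuit relation $D$ on $\{1,\dots,N\}$.
\begin{enumerate}
\item If $D$ has no zigzag, every game $\Gamma_D(G,A)$ has a positional equilibrium, computable in time linear in the size of the state graph.
\item If $D$ has a zigzag, some game $\Gamma_D(G,A)$ has no positional equilibrium, and deciding whether a given $\Gamma_D(G,A)$ has one is NP-complete.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1 is Theorem \ref{thm:exist}. In Part 2, Lemma \ref{lem:kernel} gives NP-hardness, and gives a game without equilibrium when $K$ is a directed $3$-cycle. For membership in NP, guess a positional profile, compute the capture and the capture time from every state, and check (\ref{eq:step}).
\end{proof}

The criterion does not depend on how the players are numbered, so it is the same for all turn orders. Also, every capture arising from a scheme involves exactly two players. Hence Part 2 does not depend on the convention for simultaneous captures.

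\section{The Transitive Game with Three Players\label{sec5}}

The shortest zigzag is the transitive triangle. For it we strengthen the nonexistence result in two separate directions.

\subsection{Free Movement}

Let $\Delta$ be the relation with arcs $1\to2$, $2\to3$ and $1\to3$. Let $G_{14}$ be the connected outerplanar graph of Figure \ref{fig}. Its edges are those of the cycle $1,2,4,3$, of the triangles $\{2,4,5\}$, $\{4,6,8\}$, $\{6,8,9\}$, $\{8,9,10\}$, and of the paths $(6,7)$, $(2,11,12)$, $(3,13,14)$.

\begin{figure}[ht]
\begin{center}
\begin{tikzpicture}[v/.style={draw,circle,inner sep=0pt,minimum size=6mm}]
\node[v,label=left:$P_1$] (n1) at (0,0) {1};
\node[v] (n2) at (1.2,0.8) {2};
\node[v] (n3) at (1.2,-0.8) {3};
\node[v,label=below:$P_3$] (n4) at (2.5,0) {4};
\node[v] (n5) at (2.5,1.4) {5};
\node[v] (n6) at (3.9,0.8) {6};
\node[v,label=right:$P_2$] (n7) at (3.9,1.9) {7};
\node[v] (n8) at (3.9,-0.8) {8};
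\node[v] (n9) at (5.4,0.8) {9};
\node[v] (n10) at (5.4,-0.8) {10};
\node[v] (n11) at (0.2,1.5) {11};
\node[v] (n12) at (-1,1.5) {12};
\node[v] (n13) at (0.2,-1.5) {13};
\node[v] (n14) at (-1,-1.5) {14};
\foreach \p/\q in {1/2,1/3,2/4,3/4,2/5,4/5,4/6,4/8,6/7,6/8,6/9,8/9,8/10,9/10,2/11,11/12,3/13,13/14}
  \draw (n\p)--(n\q);
\end{tikzpicture}
\end{center}
\caption{The graph $G_{14}$, with the players at their critical position.\label{fig}}
\end{figure}

\begin{theorem}\label{thm:14}
The free movement game $\Gamma_\Delta(G_{14})$ has no positional equilibrium.
\end{theorem}

\begin{proof}
Suppose $\sigma$ is one. Any two players are related in $\Delta$, so until the capture they occupy distinct vertices. We use three consequences of equilibrium.
\begin{enumerate}
\item[(E1)] A mover who is adjacent to a target captures at once.
\item[(E2)] Nobody steps onto a pursuer, since staying is strictly better. Hence every capture is made by the mover.
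\item[(E3)] If, from a state $s$ and against $\sigma^{-n}$, the player $P_n$ can avoid being captured for $T$ turns, or can make a capture within $T$ turns, then he also does so in the $\sigma$-play from $s$.
\end{enumerate}
We first determine what happens when somebody leaves the position $(1,7,4)$. In each claim, turns are counted from the given state.

\medskip\noindent\textbf{Claim A.} \emph{From $(1,x,5,1)$ with $x\in\{6,7\}$, the $\sigma$-play ends with $1\cp3$ at turn $4$.}

Let $P_1$ move to $2$. At turn $2$, $P_2$ cannot reach $5$. Since $N[5]\subseteq N[2]$, $P_1$ can capture at turn $4$. He cannot capture at turn $1$, so in the $\sigma$-play he captures at turn $4$. As $d(1,x)\ge3$, $P_2$ can survive four turns by staying. So the victim is $P_3$.

\medskip\noindent\textbf{Claim B.} \emph{From $(1,6,4,3)$, the $\sigma$-play ends with $1\cp3$ at turn $5$.}

By (E2), $P_3$ goes to one of $2,3,4,5,8$. At $2$ or $3$ he is captured at turn $2$. At $4$ or $8$ he is captured by $P_2$ at turn $3$, because $P_1$ can capture nobody at turn $2$. At $5$ he is captured at turn $5$, by Claim A. So he goes to $5$.

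\medskip\noindent\textbf{Claim C.} \emph{From $(1,7,8,1)$, the $\sigma$-play ends with $2\cp3$ at turn $8$.}

Nobody can reach $8$ in the first two turns, and $d(1,10)=4$, $d(7,10)=3$. So, whatever the others do, $P_3$ survives seven turns if he moves to $10$ at turn $3$ and stays there.

Now let $P_2$ play as follows against $\sigma^{-2}$. At turn $2$ he moves to $6$, where $P_1$ cannot capture him at turn $4$, since $d(1,6)=3$. At turn $3$, each of the choices $4,8,9$ leaves $P_3$ adjacent to $P_2$ and leads under $\sigma$ to his capture by turn $5$. So $\sigma^3$ moves him to $10$. At turn $5$, $P_2$ moves to $9$. There is no capture at turn $6$, by (E2). At turn $7$, $P_2$ is not captured because $d(1,9)=4$, and $P_3$ is not captured by (E3), applied to the state after turn $5$. Since $N[10]\subseteq N[9]$, $P_2$ can capture at turn $8$. The claim follows from (E3).

\medskip\noindent\textbf{Claim D.} \emph{From $(x,7,4,2)$ with $x\in\{2,3\}$, the $\sigma$-play ends with $1\cp2$ at turn $9$.}

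Since $d(x,7)=3$, $P_2$ can survive eight turns by staying. Let $x'$ be the other vertex of $\{2,3\}$. Then $P_3$ can survive nine turns by moving to $x'$ at turn $2$, and along the pendant path at $x'$ at turns $5$ and $8$; indeed $d(7,4)=2$, $d(7,x')=3$ and $d(x,x')=2$. By (E3) it remains to show that $P_1$ can capture by turn $9$ against $\sigma^{-1}$.

After two turns of the $\sigma$-play, $P_2$ is at $6$ or $7$, hence not adjacent to $P_1$. Also $P_3$ is adjacent to neither pursuer, since otherwise he would be captured by turn $4$. Thus either $P_3$ is in $\{2,3,5\}$, or $P_3$ is at $8$ and $P_2$ is at $7$.

Let $P_1$ move to $4$ at turn $3$. No capture occurs at turns $4$ and $5$, and $P_2$ ends up in $\{6,7,8,9\}$. At turn $6$, $P_1$ captures if he can. Otherwise $P_2$ is at $7$ or $9$, and $P_1$ moves to $6$ or $8$, respectively. Then $P_2$ cannot capture at turn $7$. If he is at $7$, his only neighbor is occupied by $P_1$. If he is at $9$, he was at $6$ after turn $1$, so $P_3$ is at most one step from $\{2,3,5\}$ and hence outside $N[9]$. Since $N[7]\subseteq N[6]$ and $N[9]\subseteq N[8]$, $P_1$ can capture at turn $9$.

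\medskip
Now put $z_p=(1,7,4,p)$ for $p=1,2,3$. Staying leads from $z_1$ to $z_2$, from $z_2$ to $z_3$, and from $z_3$ to $z_1$. Counting turns from $z_p$, the other moves have these consequences.
\begin{enumerate}
\item If $P_1$ leaves at $z_1$, then $1\cp2$ occurs at turn $10$, by Claim D.
\item If $P_2$ leaves at $z_2$, then $1\cp3$ occurs at turn $6$, by Claim B.
\item If $P_3$ goes to $8$ at $z_3$, then $2\cp3$ occurs at turn $9$, by Claim C. If he goes to $2$, $3$, $5$ or $6$, he is captured by turn $5$, by (E1) and Claim A. So under $\sigma$ he either stays or goes to $8$.
\end{enumerate}

\noindent\textbf{Case I: $P_2$ leaves at $z_2$.} At $z_1$, staying gives $P_1$ a capture at turn $7$ rather than $10$, so he stays. At $z_3$, staying then leads to the capture of $P_3$ at turn $8$ rather than $9$, so he goes to $8$. But now staying at $z_2$ gives $P_2$ a positive payoff, while leaving gives him $0$. This contradicts (\ref{eq:step}).

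\smallskip\noindent\textbf{Case II: $P_2$ stays at $z_2$.} If $P_1$ stayed at $z_1$, the play from $z_1$ would be infinite or would end with $2\cp3$, and he would get $0$. So he leaves and captures $P_2$. At $z_3$, staying then gives $P_3$ the payoff $0$, so he stays. Hence the play from $z_2$ ends with the capture of $P_2$, who could get $0$ by leaving. This again contradicts (\ref{eq:step}).
\end{proof}

The game $\Gamma_\Delta(G_{14})$ belongs to the family of \cite[Section 7]{K1}. So the conclusion of \cite[Theorem 3.1]{K1} does not hold for that family, for any discount factor.

\subsection{A Single Initial State}

One might try to recover existence by letting the positional profile depend on the initial state. When movement rules are allowed, this fails too. As in the examples of \cite{BGMOV,Gu}, we attach an acyclic opening to a cycle which has no positional equilibrium.

\begin{theorem}\label{thm:single}
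If $D$ contains a transitive triangle, there are a game $\Gamma_D(G,A)$ and an initial state from which no deterministic positional profile is a NE.
\end{theorem}

\begin{proof}
Let $H\to M\to R$ and $H\to R$. Apply Lemma \ref{lem:real} to the following scheme, and start at $s_x$. The link from $y$ to $m$ has length $4$, and all other links have length $1$.
\[
\begin{array}{c|c|c|c}
\text{node}&\text{owner}&\text{links to}&\text{exit}\\\hline
x&R&m,\ y&\text{none}\\
y&H&m,\ r&(H\cp R,\ 6)\\
m&M&r&(H\cp R,\ 1)\\
r&R&h&(M\cp R,\ 4)\\
h&H&m&(H\cp M,\ 5)
\end{array}
\]
Suppose a policy is a NE from $s_x$. We measure lengths from $x$.

\smallskip\noindent\textbf{Case I: the walk begins $x,m$ or $x,y,m$.} Suppose first that $m$ takes its link. If $r$ exits, then $R$ can avoid capture by taking the link at $r$. If $r$ links and $h$ exits, then $M$ can avoid capture by exiting at $m$. If both link, nobody is captured and $H$ gains by exiting at $h$.

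So $m$ exits. Then $r$ links, since otherwise $M$ would win by linking at $m$. If the walk begins $x,m$, then $R$ is captured at length $2$ and gains by going to $y$. If it begins $x,y,m$, then $H$ wins at length $6$, but could win at length $5$ along $x,y,r,h,m$.

\smallskip\noindent\textbf{Case II: the walk begins $x,y,r$.} By exiting at $y$, $H$ can win at length $7$, whereas the exit at $h$ has total length $8$. So the walk must be $x,y,r,h,m$ followed by the exit at $m$, of total length $5$. Then $R$ gains by exiting at $r$, at length $6$.

\smallskip\noindent\textbf{Case III: the walk exits at $y$}, at length $7$. If $m$ exits, then $H$ gains by linking from $y$ to $m$. If $m$ links, then $R$ avoids capture by going from $x$ to $m$ and always linking at $r$.

\smallskip\noindent In each case some player has a profitable deviation.
\end{proof}

\section{Free Movement with $N$ Players\label{sec6}}

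Theorems \ref{thm:exist} and \ref{thm:14} give an exact criterion under free movement for several families of relations. A turn order is a numbering of the players.

\begin{theorem}\label{thm:free}
Suppose that $N\le4$, or that $D$ is transitive, or that the underlying undirected graph of $D$ is chordal. Then the following are equivalent.
\begin{enumerate}
\item For every turn order and every graph $G$, the free movement game $\Gamma_D(G)$ has a positional equilibrium.
\item $D$ has no transitive triangle.
\item $D$ has no zigzag.
\end{enumerate}
The implications $3\Rightarrow1\Rightarrow2$ hold for every pursuit relation.
\end{theorem}

\begin{proof}
$3\Rightarrow1$ is a special case of Theorem \ref{thm:exist}.

For $1\Rightarrow2$, suppose $D$ has a transitive triangle, and number the players so that it is $\Delta$. Add $N-3$ isolated vertices to $G_{14}$ and place one of the other players on each. These players can only stay, and their turns do not affect which of two captures comes earlier. By Lemma \ref{lem:step}, a positional equilibrium of this game would induce one of $\Gamma_\Delta(G_{14})$, contrary to Theorem \ref{thm:14}.

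For $2\Rightarrow3$, suppose $D$ has a zigzag. If $N\le4$, then $k=1$ and the zigzag is a transitive triangle. If $D$ is transitive, then $H_1\to M\to R_k$ lies in a transitive triangle. In the chordal case we use Dirac's theorem \cite{Di}: a chordal graph with at least two vertices has at least two vertices whose neighborhoods are cliques. Apply it to the subgraph induced by the players of the zigzag, and take such a vertex other than $M$. It forms a triangle with its two neighbors on the zigzag. It is a source or a sink of this triangle, so the triangle is transitive.
\end{proof}

\section{Conclusion\label{sec7}}

We have characterized the pursuit relations which guarantee a positional equilibrium for all graphs and movement rules: they are the relations without a zigzag. For these, two backward passes through the state graph solve the game. For every other relation, the existence problem is NP-complete. The smallest obstruction, a player who chases both another pursuer and that pursuer's target, already destroys existence under the ordinary movement of CR.

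Two questions remain open.
\begin{enumerate}
\item Which relations and turn orders guarantee a positional equilibrium under free movement? We have not decided this for relations which have a zigzag but no transitive triangle, nor for $\Delta$ with the reverse turn order.
\item If $D$ has no transitive triangle, does every game $\Gamma_D(G,A)$ have, for each initial state separately, a NE in deterministic positional strategies? By Theorem \ref{thm:single}, this condition on $D$ is necessary.
\end{enumerate}

\end{document}
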